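# THE EXACT BID CAP FOR UNIQUENESS OF EQUILIBRIUM IN ISLAND SPOT MARKETS WITH TRANSMISSION LOSSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel, Correa and Marechal obtained an equilibrium for a spot market of two islands joined by lossy lines, when each island has a linear producer who is always dispatched and bids less than three times his cost. We determine how far this can be strengthened to uniqueness and efficient computation. We keep the dispatch hypothesis, allow any network of such islands, and assume that nobody bids below cost. Let the linear bids be capped at $\kappa\le3$ times cost. On trees, equilibrium prices and dispatch are always unique. They are unique on all networks if and only if $\kappa\le\kappa^*$, where $\kappa^*$ is an explicitly defined constant with $2.95\le\kappa^*<2.97$. For fixed $\kappa<\kappa^*$, an equilibrium can be approximated to any precision in polynomial time. For $\kappa>\kappa^*$, there can be exponentially many equilibrium price vectors, and finding an approximate equilibrium is PPAD-hard.

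## 1. Introduction

In a centralized spot market, producers submit bids and an Independent System Operator (ISO) selects the cheapest feasible dispatch. This is a multi-leader-follower game. To use it for prediction, one needs an equilibrium that exists, is unique and can be computed. Existence can fail even without losses, as Hu and Ralph [9] showed for congested networks.

Escobar and Jofré [5] showed that transmission losses create market power by themselves. Stationarity conditions for games with losses are derived in [1, 8]. Brotcorne, Guillot, Jofré and Vera [3] prove uniqueness of the ISO's response in a richer model and compute equilibria numerically. For a different game, without losses, Lin and Bitar [10] obtain uniqueness of the equilibrium production.

Our starting point is Corollary 1 of Aussel, Correa and Marechal [2]. It concerns two islands, each with one linear producer and any number of quadratic producers. An equilibrium exists if the linear producers are always dispatched and bid strictly between their cost and three times their cost. The concavity computation behind this result can be summed over links, so existence passes to any network of islands. We ask whether the same hypotheses also give uniqueness and an efficient algorithm.

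They fall just short. Assume that the linear producers are always dispatched and bid at most $\kappa\le3$ times their cost, and that nobody bids below cost. We find a constant $\kappa^*\in[2.95,2.97)$ with the following properties.

* Equilibrium prices and dispatch are unique if the network is a forest, in particular for two islands (Proposition 1). They are unique on every network if $\kappa\le\kappa^*$ (Proposition 2).
* For fixed $\kappa<\kappa^*$, an $\varepsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\varepsilon)$ (Proposition 3).
* For $\kappa>\kappa^*$, a single cycle can destroy uniqueness, the number of equilibria can be exponential, and computing an $\varepsilon$-equilibrium is PPAD-hard for a constant $\varepsilon$ (Corollary 1).

We know of no earlier uniqueness threshold or complexity result for this game. The negative examples need large price differences between neighbouring islands (Remark 3).

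Uniqueness in network games is usually derived from monotonicity or a $P$-property of the marginal profits [12, 13]. We use monotonicity in a weighted $\ell^p$ norm, after a nonlinear change of the bids. The general theory of such operators and of their splitting methods can be found in [4]. The closest work on the complexity side is that of Hajiaghayi and Mahdavi [7], who find sharp thresholds for network Cournot games. They simulate polymatrix games by chains of relay firms which amplify influence in one direction, and Section 4 has the same architecture. Their threshold is that of Euclidean monotonicity. Here the corresponding test on a link fails near $\kappa=2.40$, and reaching $\kappa^*$ requires chains which combine two kinds of links in the right proportion.

Section 2 describes the model. Section 3 defines $\kappa^*$ and proves the positive results. Section 4 proves the matching lower bounds.

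## 2. Island markets: The mathematical model

We use the model of [2, Section 4] with any number of islands. As there, lines and plants have no capacity limits, there are no losses inside an island, and only the linear coefficient of a bid is strategic.

* The set $\mathcal N$ of islands is the vertex set of a finite simple graph with no isolated vertex. We write $j\sim i$ if $i$ and $j$ are linked.
* A link consists of two opposite lines with the same loss coefficient $L_{ij}=L_{ji}>0$.
* Island $i$ has a demand $D_i\ge0$, one *linear* producer, also called $i$, and a finite, possibly empty, set $\mathcal Q_i$ of *quadratic* producers.
* Producer $r$ has real cost $A_rq_r+B_rq_r^2$, where $B_r=0$ for linear and $B_r>0$ for quadratic producers. He bids $a_rq_r+B_rq_r^2$ with $a_r\in[\underline A_r,\overline A_r]$.

### A - The ISO's problem

Given the bids, the ISO minimizes $\sum_r(a_rq_r+B_rq_r^2)$ over productions $q\ge0$ and flows $t\ge0$, subject to

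$$
q_i+\sum_{r\in\mathcal Q_i}q_r-D_i\ \ge\ \sum_{j\sim i}\Big(t_{ij}-t_{ji}+\frac{L_{ij}}2\big(t_{ij}^2+t_{ji}^2\big)\Big),\qquad i\in\mathcal N .
$$

Put $K_i=D_i-\sum_{j\sim i}1/(2L_{ij})$. The network form of [2, Propositions 5 and 6] is

$$
\begin{gathered}
t_{ij}=\frac{(a_j-a_i)_+}{L_{ij}(a_i+a_j)},\qquad q_r=\frac{(a_i-a_r)_+}{2B_r}\quad(r\in\mathcal Q_i),\\
q_i=K_i-\sum_{r\in\mathcal Q_i}q_r+\sum_{j\sim i}\frac{2a_j^2}{L_{ij}(a_i+a_j)^2}.
\end{gathered}\tag{1}
$$

**Lemma 2.1.** *Let the bids be positive. The ISO's problem has a solution with $q_i>0$ for all $i\in\mathcal N$ if and only if the numbers $q_i$, $i\in\mathcal N$, in (1) are positive. In this case (1) is the only solution, and the marginal price on island $i$ is $a_i$.*

*Proof.* The problem is convex and satisfies Slater's condition. If a solution has all $q_i>0$, the multiplier of island $i$ is $a_i$. The same multipliers serve for every solution, so all balance constraints are active. The corresponding Lagrangian does not depend on the $q_i$ and is strictly convex in the other variables. Minimizing it gives the first two formulas.

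With $t=t_{ij}-t_{ji}$, the term of link $ij$ in the balance of $i$ is $((1+L_{ij}t)^2-1)/(2L_{ij})$. Since $1+L_{ij}t=2a_j/(a_i+a_j)$, the third formula follows. Conversely, if these $q_i$ are positive, (1) satisfies the Karush-Kuhn-Tucker conditions with multipliers $a_i$. ∎

### B - The producer's problem

As in [2, Section 2], producer $r$ maximizes $(a_r+2B_rq_r)q_r-(A_rq_r+B_rq_r^2)$. A bid vector is an *$\varepsilon$-equilibrium* if no producer can gain more than $\varepsilon$ by changing his own bid. It is an *equilibrium* if this holds with $\varepsilon=0$.

For $1<\kappa\le3$, the market assumptions $(\mathcal H_\kappa)$ are:

1. $0<A_r\le\underline A_r\le\overline A_r$ for every producer;
2. $\overline A_i\le\kappa A_i$ for every linear producer;
3. for all admissible bids, the ISO's problem has a solution with $q_i>0$ for all $i\in\mathcal N$.

An idle quadratic producer may be indifferent between several bids. We therefore say that the market has a *unique outcome* if it has an equilibrium and all equilibria give the same prices, productions and flows.

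**Remark 1.** For two islands, the only hypothesis added to those of [2, Corollary 1] is that quadratic producers do not bid below cost. In [2, Proposition 7] the profit is written $(a_r-A_r)q_r$, which differs from the profit above by $B_rq_r^2$. Our lower bounds use only linear producers, so they hold under both conventions.

The *reduced game* is played by the linear producers when every quadratic producer bids $\underline A_r$. Define

$$
\varphi_i(a_i)=(a_i-A_i)\Big(\sum_{r\in\mathcal Q_i}\frac{(a_i-\underline A_r)_+}{2B_r}-K_i\Big)\quad\text{on }[\underline A_i,\overline A_i],
$$

and $\varphi_i=+\infty$ elsewhere. This function is convex, because a product of nonnegative nondecreasing convex functions is convex. By (1), the profit of $i$ is

$$
\pi_i(a)=-\varphi_i(a_i)+\sum_{j\sim i}\frac{2(a_i-A_i)a_j^2}{L_{ij}(a_i+a_j)^2}.
$$

The derivative of the sum with respect to $a_i$ is $-F_i(a)$, where

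$$
F_i=\sum_{j\sim i}\frac{f_{ij}}{L_{ij}},\qquad f_{ij}=\frac{2a_j^2(a_i-a_j-2A_i)}{(a_i+a_j)^3}.
$$

Differentiating again gives

$$
\frac{\partial f_{ij}}{\partial a_i}=\frac{4a_j^2(3A_i+2a_j-a_i)}{(a_i+a_j)^4},\qquad
\frac{\partial f_{ij}}{\partial a_j}=\frac{4a_j(a_i^2-2a_ia_j-2A_ia_i+A_ia_j)}{(a_i+a_j)^4}.
$$

Set $k_i=a_i/A_i\in[1,\kappa]$, $\theta_{ij}=a_i/(a_i+a_j)$ and $c(a,b)=4a^2b^2/(a+b)^3$. In terms of the relative variations $u_i=da_i/a_i$, these two formulas read

$$
A_i\,df_{ij}=\frac{c(a_i,a_j)}{k_i^2}\,\Lambda(k_i,\theta_{ij};u_i,u_j),\tag{2}
$$

where

$$
\Lambda(k,\theta;u,v)=\theta\big[(3-k)u+(k-2)v\big]+(1-\theta)\big[2ku-(2k-1)v\big].
$$

Equivalently, the factor $\Lambda$ in (2) is $\chi_{ij}u_i+(1-\chi_{ij})u_j$, with

$$
\chi_{ij}=\theta_{ij}(3-k_i)+2(1-\theta_{ij})k_i\in(0,6].
$$

**Lemma 2.2.** *Assume $(\mathcal H_\kappa)$. Each $\pi_i$ is concave in $a_i$, and the reduced game has an equilibrium. Its equilibria are the solutions of*

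$$
0\in F_i(a)+\partial\varphi_i(a_i),\qquad i\in\mathcal N.\tag{3}
$$

*Completed by the bids $\underline A_r$, they are market equilibria. Every market equilibrium has the prices and dispatch of one of them.*

*Proof.* Concavity follows from $\chi_{ij}>0$; this is the computation of [2, Proposition 7]. It gives (3). It also gives existence, since a game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has an equilibrium [13].

A producer $r\in\mathcal Q_i$ earns $(a_i-A_r)q_r-B_rq_r^2$. This is strictly increasing on $[0,(a_i-A_r)_+/(2B_r)]$, an interval containing all his attainable outputs. So his best replies are exactly the bids giving the same output as $\underline A_r$.

At a market equilibrium, replacing all quadratic bids by $\underline A_r$ therefore leaves the dispatch unchanged. By (1), it can only lower the profit of a deviating linear producer. Hence the linear bids form an equilibrium of the reduced game. ∎

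Since $\partial\varphi_i$ is monotone, any two solutions $a,a'$ of (3) satisfy

$$
(a_i'-a_i)\big(F_i(a')-F_i(a)\big)\le0,\qquad i\in\mathcal N.\tag{4}
$$

## 3. Uniqueness in the producers' game

We first treat networks without cycles, where the whole range $\kappa\le3$ is available. We then define $\kappa^*$ and turn to general networks.

### 3.1. Networks without cycles

We use the following result of Gale-Nikaido [6] and Moré-Rheinboldt [11]. If the Jacobian of a differentiable map $f$ on a rectangle has positive principal minors everywhere, then for all $a\ne a'$ some index $i$ satisfies $(a_i'-a_i)(f_i(a')-f_i(a))>0$.

**Proposition 1.** *If $(\mathcal H_3)$ holds and the network is a forest, the market has a unique outcome.*

*Proof.* Up to positive factors on rows and columns, the Jacobian of $(a_i,a_j)\mapsto(f_{ij},f_{ji})$ has diagonal entries $\chi_{ij},\chi_{ji}>0$ and determinant $\chi_{ij}+\chi_{ji}-1$. One of $\theta_{ij},\theta_{ji}$ is at most $1/2$, and the corresponding $\chi$ is at least $2$. So all principal minors are positive.

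Let $a\ne a'$ solve (3), and write $\Delta$ for the increment from $a$ to $a'$. If $\Delta a_i\ne0$, then by (4) there is a neighbour $j=\phi(i)$ with $\Delta a_i\,\Delta f_{ij}\le0$. The quoted result gives $\Delta a_j\,\Delta f_{ji}>0$. Hence $\Delta a_j\ne0$ and $\phi(j)\ne i$. Iterating $\phi$ produces an infinite walk that never reverses a step, which is impossible in a finite forest. ∎

### 3.2. The critical cap

Suppose that both ends of a link bid $k$ times their cost and that the ratio of their prices tends to infinity. The two forms $\Lambda$ of the link then tend to the rows of

$$
M_k=\begin{pmatrix}3-k&k-2\\1-2k&2k\end{pmatrix},
$$

with the expensive end listed first. For $s>0$ write $u^{[s]}=\operatorname{sgn}(u)|u|^s$, and put

$$
P_{k,s}(u,v)=u^{[s]}\big[(3-k)u+(k-2)v\big]+v^{[s]}\big[2kv-(2k-1)u\big].
$$

The inequality $P_{k,s}\ge0$ says that $M_k$ is monotone, or accretive, for the norm $\ell^{s+1}$. The critical cap is the largest $k<3$ for which this holds for some $s$.

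To describe it, let $5/2<k<3$ and define

$$
U_k(z)=\frac{k-2-(3-k)z}{2k+(2k-1)z},\qquad V_k(y)=\frac{2k-1-2ky}{3-k+(k-2)y},
$$

$$
s^+(k)=\min_{1<z<\frac{k-2}{3-k}}\frac{\ln(1/U_k(z))}{\ln z},\qquad
s^-(k)=\max_{0<y<1-\frac1{2k}}\frac{\ln V_k(y)}{\ln(1/y)}.
$$

The first quotient is positive and tends to $+\infty$ at both ends of its interval. The second tends to $0$ from above as $y\to0$, and to $-\infty$ at the other end. So both extrema are attained and positive. We set

$$
\boxed{\ \kappa^*=\inf\{k\in(5/2,3):\ s^+(k)<s^-(k)\}.\ }
$$

**Lemma 3.1.** *One has $2.95\le\kappa^*<2.97$, and $s^+(k)<s^-(k)$ for $\kappa^*<k<3$. Moreover, for $s=s^+(\kappa^*)$:*

*a) $P_{\kappa^*,s}\ge0$, with strict inequality when $|u|\le|v|$ and $v\ne0$;*

*b) if $5/2<k<\kappa^*$, then $P_{k,s}(u,v)>0$ for all $(u,v)\neq0$.*

*Proof.* For any $s>0$, the function $P_{k,s}$ is even, positively homogeneous, and positive on the axes away from the origin. For $z,y>0$,

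$$
\begin{aligned}
P_{k,s}(-z,1)&=\big(2k+(2k-1)z\big)\big(1-z^sU_k(z)\big),\\
P_{k,s}(1,y)&=\big(3-k+(k-2)y\big)\big(1-y^sV_k(y)\big).
\end{aligned}
$$

Both are positive outside the intervals in the definition of $s^\pm$. In particular $P_{k,s}(u,v)>0$ when $|u|\le|v|$ and $v\neq0$. It also follows that $P_{k,s}\ge0$ if and only if $s^-(k)\le s\le s^+(k)$, and that $P_{k,s}$ is positive away from the origin if and only if both inequalities are strict.

The expressions

$$
U_k(z)=\frac12-\frac{4+5z}{2(2k(1+z)-z)},\qquad V_k(y)=\frac{2k(1-y)-1}{3-2y-k(1-y)}
$$

increase strictly with $k$ on those intervals, and the intervals grow with $k$. So $s^+$ is strictly decreasing and $s^-$ is strictly increasing. The condition $s^+(k)<s^-(k)$ is witnessed by a single pair $(z,y)$, and is therefore open in $k$. The set where it holds is thus $(\kappa^*,3)$, provided it is nonempty. All the assertions now follow from the two numerical bounds.

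For $k=2.95$ and $z>0$,

$$
\begin{aligned}
20P_{k,2}(-z,1)&=z(z^2-19z+98)+118>0,\\
20P_{k,2}(z,1)&=z^3+19z^2-98z+118\ \ge\ 19z^2-86z+102>0 .
\end{aligned}
$$

Here we used $z^3\ge12z-16$, and both quadratics have negative discriminant. Hence $s^-(2.95)<2<s^+(2.95)$.

For $k=2.97$ take $z=13$ and $y=3/7$. Then $U_k(z)=29/3508>1/121$ and $V_k(y)=419/78>5$. So $U_k(z)V_k(y)^3>1$, while $zy^3=351/343>1$. Taking logarithms gives $s^+(2.97)<s^-(2.97)$. ∎

For the rest of this section, $s=s^+(\kappa^*)$ and $p=s+1$. The next lemma shows that, with the weight $1/(2k-1)$, the limiting link controls every link.

**Lemma 3.2.** *Let $5/2<\kappa\le\kappa^*$, $k,k'\in[1,\kappa]$, $0<\theta<1$ and $(u,v)\ne0$. Then*

$$
E:=\frac{u^{[s]}}{2k-1}\Lambda(k,\theta;u,v)+\frac{v^{[s]}}{2k'-1}\Lambda(k',1-\theta;v,u)>0 .
$$

*If $\kappa<\kappa^*$, then $E\ge\delta(|u|^p+|v|^p)$ for some $\delta>0$ depending only on $\kappa$.*

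*Proof.* We have $E=\theta E_1(k,k';u,v)+(1-\theta)E_1(k',k;v,u)$, where

$$
E_1(k,k';u,v)=u^{[s]}\,\frac{(3-k)u+(k-2)v}{2k-1}+\frac{2k'}{2k'-1}|v|^p-v^{[s]}u .
$$

This is nonincreasing in $k'$ and affine in $1/(2k-1)$. Its minimum over $k,k'$ is therefore attained at $(\kappa,\kappa)$ or at $(1,\kappa)$. At the first point it equals $P_{\kappa,s}(u,v)/(2\kappa-1)$. At the second it is at least $|u|^p+|v|^p/(2\kappa-1)$, because $|u|^s|v|+|v|^s|u|\le|u|^p+|v|^p$. Hence

$$
E_1(k,k';u,v)\ge\tfrac15\min\{P_{\kappa,s}(u,v),\ |u|^p+|v|^p\}\ge0 .
$$

By Lemma 3.1, at least one of $P_{\kappa,s}(u,v)$ and $P_{\kappa,s}(v,u)$ is positive, so $E>0$. If $\kappa<\kappa^*$, Lemma 3.1 b), homogeneity and compactness give $\delta$. ∎

### 3.3. General networks

In the next two proofs we may assume $\kappa>5/2$, since $(\mathcal H_\kappa)$ weakens as $\kappa$ grows.

**Proposition 2.** *If $(\mathcal H_\kappa)$ holds with $\kappa\le\kappa^*$, the market has a unique outcome.*

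*Proof.* Let $\psi$ be an increasing function on $[1,3]$ such that

$$
\frac{(k\psi'(k))^s}{k^2}=\frac1{2k-1},\tag{5}
$$

and use the coordinates $x_i=\psi(a_i/A_i)$. The admissible vectors $x$ form a box. A direction $\xi$ in these coordinates corresponds to $u_i=\xi_i/(k_i\psi'(k_i))$. Using (2) and (5), and grouping terms by links, we get

$$
\sum_i\xi_i^{[s]}A_i\,dF_i[\xi]=\sum_{\text{links }ij}\frac{c(a_i,a_j)}{L_{ij}}\,E_{ij}.\tag{6}
$$

Here $E_{ij}$ is the quantity of Lemma 3.2 at $(k_i,k_j,\theta_{ij},u_i,u_j)$. The right side is positive when $\xi\ne0$, since no island is isolated.

Let $a\ne a'$ solve (3), with coordinates $x,x'$, and put $\xi=x'-x$. Integrating (6) along $[x,x']$ gives $\sum_i\xi_i^{[s]}A_i(F_i(a')-F_i(a))>0$. Since $\xi_i$ has the sign of $a_i'-a_i$, this contradicts (4). ∎

**Proposition 3.** *Fix $\kappa<\kappa^*$. Given a market with rational data satisfying $(\mathcal H_\kappa)$ and $\varepsilon\in(0,1)$, one can compute an $\varepsilon$-equilibrium whose prices are within $\varepsilon$ of the equilibrium prices, in time polynomial in the input size and $\log(1/\varepsilon)$.*

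*Proof.* All constants below depend only on $\kappa$.

*Step 1: Coordinates.* The coefficients of $\Lambda$ are bounded. So the last inequality of Lemma 3.2 survives, with $\delta/2$, a small uniform perturbation of the weight $1/(2k-1)$. We may therefore replace $\psi$ by a $C^1$-close polynomial with rational coefficients and $\psi'>0$. Then (6) holds with perturbed terms $E_{ij}\ge\frac\delta2(|u_i|^p+|u_j|^p)$.

*Step 2: A contraction.* Put

$$
w_{ij}=\frac{c(A_i,A_j)}{L_{ij}},\qquad W_i=\sum_{j\sim i}w_{ij},\qquad \|\xi\|^p=\sum_iW_i|\xi_i|^p,\qquad H_i(x)=\frac{A_iF_i}{W_i}.
$$

The ratio $c(a_i,a_j)/c(A_i,A_j)$ lies in $[3^{-3},3^4]$. For $\zeta=H'(x)\xi$, formulas (6) and (2) thus give constants $\delta_1,C>0$ such that

$$
\sum_iW_i\xi_i^{[s]}\zeta_i\ge\delta_1\|\xi\|^p,\qquad |\zeta_i|\le C\sum_{j\sim i}\frac{w_{ij}}{W_i}\big(|\xi_i|+|\xi_j|\big).
$$

By Jensen's inequality and $w_{ij}=w_{ji}$, the second bound implies $\|\zeta\|\le2C\|\xi\|$.

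Since $|\cdot|^p$ is $C^1$ and homogeneous, there is a function $e(h)$, tending to $0$ as $h\downarrow0$, such that for all real $\alpha,\beta$,

$$
|\alpha-h\beta|^p\le|\alpha|^p-ph\,\alpha^{[s]}\beta+h\,e(h)\big(|\alpha|^p+|\beta|^p\big).
$$

Consequently

$$
\|\xi-h\zeta\|^p\le\big(1-ph\delta_1+h\,e(h)(1+(2C)^p)\big)\|\xi\|^p .
$$

Fix a small rational $h>0$. By the mean value inequality, $x\mapsto x-hH(x)$ has a Lipschitz constant $1-\delta_2<1$ on the box.

The graph $\Sigma_i(x_i)=\frac{A_i}{W_i}\partial\varphi_i(A_i\psi^{-1}(x_i))$ is maximal monotone on $\mathbb R$, and its domain is the $i$-th side of the box. So $J_i=(\mathrm{id}+h\Sigma_i)^{-1}$ is a $1$-Lipschitz map from $\mathbb R$ to that side. Hence

$$
T_i(x)=J_i\big(x_i-hH_i(x)\big)
$$

defines a contraction of the box with ratio $1-\delta_2$. Its fixed point is the solution of (3).

*Step 3: Running time.* In terms of bids, evaluating $T_i$ means locating the zero of an increasing piecewise polynomial graph with rational data. This is done by bisection on $[\underline A_i,\overline A_i]$. Errors of norm at most $\varepsilon'$ per iteration accumulate to at most $\varepsilon'/\delta_2$.

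Each $|\log W_i|$ is polynomially bounded in the input size. So are the logarithms of upper bounds on the Lipschitz constants of the bids and profits, as functions of $x$. Polynomially many iterations, each with polynomially many bisection steps, therefore suffice. The quadratic producers bid $\underline A_r$, which is always a best reply. ∎

**Remark 2.** The choice of $p$ matters. For $k\ge1$, the symmetric part of $M_k$ is positive definite only when $k<(11+4\sqrt7)/9\approx2.40$. The rows of $M_k$ are strictly diagonally dominant, for $k\le 3$, only when $k<5/2$. These tests correspond to $p=2$ and $p=\infty$.

## 4. The case of caps above the critical value

Fix $\kappa\in(\kappa^*,3]$ and a rational $k\in(\kappa^*,\kappa)$. We show that a chain of islands can pass a price change from one end to the other with almost no other effect at its ends.

A *skeleton* is a graph in which every edge has a weight $w>0$, a high end and a low end. Its matrix $\mathbf M$ is the sum over the edges of the blocks $wM_k$, placed in the rows and columns (high end, low end).

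A *chain* is a skeleton on a path $0,1,\dots,\ell$, where $\ell=m+n$ and $m,n\ge1$. Its first $m$ edges *rise*: vertex $i$ is the high end of $\{i-1,i\}$. Its last $n$ edges *fall*: vertex $i$ is the low end. We write $I=\{1,\dots,\ell-1\}$ and $\partial=\{0,\ell\}$.

**Lemma 4.1.** *For all $\gamma\in(0,1)$ and $\sigma\in\{-1,1\}$ there is a chain with rational weights such that:*

*a) $\xi^{\top}\Gamma\mathbf M_{II}\xi\ge|\xi|^2$ for some positive diagonal matrix $\Gamma$ and all $\xi\in\mathbb R^I$;*

*b) the matrix $Y=\mathbf M_{\partial\partial}-\mathbf M_{\partial I}\mathbf M_{II}^{-1}\mathbf M_{I\partial}$ satisfies $Y_{\ell0}=\sigma$ and $|Y_{00}|,|Y_{0\ell}|,|Y_{\ell\ell}|\le\gamma$.*

Note that $(\mathbf Mx)_\partial=Yx_\partial$ whenever $(\mathbf Mx)_I=0$.

*Proof. Step 1: Signs.* For any positive weights, $\mathbf M$ is tridiagonal with positive diagonal, and $\mathbf M_{i,i-1}\mathbf M_{i-1,i}<0$. Scaling the rows successively by positive numbers turns it into a positive diagonal matrix plus a skew-symmetric matrix. The associated quadratic form is positive definite, which proves a).

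Evaluate this form at the vectors with $(\mathbf Mx)_I=0$ and $x_\partial=(1,0)$ or $(0,1)$. This gives $Y_{00}>0$ and $Y_{\ell\ell}>0$. The cofactor formula gives

$$
Y_{\ell0}=\frac{(-1)^{\ell-1}\prod_{i=1}^\ell\mathbf M_{i,i-1}}{\det\mathbf M_{II}},\qquad
Y_{0\ell}=\frac{(-1)^{\ell-1}\prod_{i=1}^\ell\mathbf M_{i-1,i}}{\det\mathbf M_{II}} .
$$

So $Y_{\ell0}Y_{0\ell}<0$ when $\ell$ is odd.

*Step 2: Lengths.* Since $s^+(k)<s^-(k)$, there are rationals $z>1$ and $y\in(0,1)$ such that $U=U_k(z)\in(0,1)$, $V=V_k(y)>1$ and

$$
\frac{\ln(1/U)}{\ln V}<\frac{\ln z}{\ln(1/y)} .
$$

Take $\nu$ strictly between these two numbers. If $m\to\infty$ and $|n-\nu m|\le1$, then both

$$
Z=z^my^n\qquad\text{and}\qquad G=U^mV^n
$$

tend to infinity. Choose $m,n$ with $Z,G\ge1/\gamma$, with $(-1)^m=-\sigma$, and with $m+n$ odd.

*Step 3: Weights.* Put $x_0=1$. Let $x_i=-zx_{i-1}$ across rising edges and $x_i=yx_{i-1}$ across falling edges, so that $x_\ell=-\sigma Z$. The edge $\{i-1,i\}$, of weight $w_i$, contributes a term $\beta_i$ to $(\mathbf Mx)_{i-1}$ and a term $\beta_i'$ to $(\mathbf Mx)_i$. They are

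$$
\begin{aligned}
\beta_i&=w_i\big(2k+(2k-1)z\big)x_{i-1},&\beta_i'&=U\beta_i&&\text{on a rising edge},\\
\beta_i&=w_i\big(3-k+(k-2)y\big)x_{i-1},&\beta_i'&=-V\beta_i&&\text{on a falling edge}.
\end{aligned}
$$

In both cases $\beta_i$ has the sign of $x_{i-1}$, and $\beta_i'$ has the sign of $-x_i$. We can therefore choose positive rational weights successively so that $\beta_1=1$ and $\beta_{i+1}=-\beta_i'$. Then $(\mathbf Mx)_I=0$, $(\mathbf Mx)_0=1$ and $(\mathbf Mx)_\ell=\sigma G$. That is,

$$
Y_{00}-\sigma ZY_{0\ell}=1,\qquad \sigma Y_{\ell0}=G+ZY_{\ell\ell}.
$$

By Step 1, $\sigma Y_{\ell0}>0$ and hence $\sigma Y_{0\ell}<0$. The first equation becomes $Y_{00}+Z|Y_{0\ell}|=1$, so $Y_{00}\le1$ and $|Y_{0\ell}|\le1$.

Finally divide all weights by $G+ZY_{\ell\ell}$. The new entries satisfy $Y_{\ell0}=\sigma$, $Y_{\ell\ell}\le1/Z$ and $Y_{00},|Y_{0\ell}|\le1/G$. ∎

In a *binary game*, each player $i\in\mathcal V$ chooses $x_i\in[-1,1]$ in order to minimize $x_ig_i(x)$, where

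$$
g_i(x)=b_i+\sum_{j\ne i}C_{ij}x_j .
$$

Players $i$ and $j$ are neighbours if $C_{ij}\neq0$ or $C_{ji}\ne0$. We require that each player has one, two or three neighbours.

**Proposition 4.** *Fix $\kappa\in(\kappa^*,3]$, $\tau\in(0,1)$ and a finite set $\Omega\subset\mathbb Q\cap[-1,1]$. There are $\varepsilon>0$ and a polynomial-time construction which turns each binary game with coefficients in $\Omega$ into a market satisfying $(\mathcal H_\kappa)$, with the following properties.*

*a) There are $O(|\mathcal V|)$ islands, each with at most seven links. All producers are linear, and all data lie in a fixed finite set of rationals.*

*b) Each $i\in\mathcal V$ is an island, whose admissible bids are parametrized affinely by $x_i\in[-1,1]$. At every $\varepsilon$-equilibrium, $g_i(x)(x_i-x_i')\le3\tau$ for all $i\in\mathcal V$ and $x_i'\in[-1,1]$.*

*c) If $\bar x\in\{-1,1\}^{\mathcal V}$ satisfies $\bar x_ig_i(\bar x)<-\tau$ for all $i$, the market has an equilibrium with $x_i=\bar x_i$ on $\mathcal V$.*

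*Proof.* Only finitely many local configurations occur in the construction. All constants are therefore independent of the game.

*Step 1: The skeleton.* Fix one chain from Lemma 4.1 for each sign, with $\gamma=\tau/18$. Whenever $C_{ij}\ne0$, take a copy of the chain with $\sigma=\operatorname{sgn}C_{ij}$ and multiply its weights by $|C_{ij}|$. Identify its vertex $0$ with $j$ and its vertex $\ell$ with $i$. Let $\mathbf M$ be the matrix of the resulting skeleton. Vertices outside $\mathcal V$ are called *inner*, and we set $b_i=0$ for them.

Given $(x_i)_{i\in\mathcal V}\in[-1,1]^{\mathcal V}$, let $\hat x$ be its unique extension with $(\mathbf M\hat x)_i=0$ at all inner vertices. There is a constant integer $X\ge1$ with $|\hat x_i|\le X$. At most three chains start at a player and at most three end there. So Lemma 4.1 b) gives

$$
|(\mathbf M\hat x)_i+b_i-g_i(x)|\le9\gamma=\tau/2,\qquad i\in\mathcal V.\tag{7}
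$$

*Step 2: The market.* We shall choose, in this order, a small $\rho\in(0,\tau)$, a large integer $R$, and small positive rationals $L^\circ$, $\eta$, $\varepsilon$.

Give each $i\in\mathcal V$ the reference price $\alpha_i=1$. Along a chain with parameters $m,n$, multiply the reference price by $R^n$ across each rising edge and divide it by $R^m$ across each falling edge. It returns to $1$ at the end of the chain. Turn every vertex into an island and every edge, of weight $w_{ij}$, into a link, with

$$
A_i=\frac{\alpha_i}k,\qquad L_{ij}=\frac{c(\alpha_i,\alpha_j)}{w_{ij}},\qquad a_i=\alpha_i(1+\eta x_i).
$$

The admissible bids are given by $|x_i|\le1$ on $\mathcal V$ and $|x_i|\le X$ at inner vertices.

Attach to each of these islands a new pendant island, by a link with coefficient $L^\circ$. A pendant island has zero demand, cost $\eta/2$ and the single admissible bid $\eta$. Finally, choose the demand of each skeleton island so that

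$$
K_i=\sum_j\frac{f_{ij}(\alpha)}{L_{ij}}-\frac{\eta b_i}{k\alpha_i},
$$

where $j$ runs over the neighbours in the skeleton. This means $D_i=K_i+\sum_j1/(2L_{ij})+1/(2L^\circ)$. Given $R$, we take $L^\circ$ so small that $D_i>0$ for all $\eta\le1$.

*Step 3: Marginal profits.* For the moment, define $q_i$ and $\pi_i$ by formula (1). At skeleton islands put

$$
\Phi_i(x)=-\frac k{\eta^2}\frac{\partial\pi_i}{\partial x_i}=\frac{k\alpha_i}\eta\big(F_i(a)-K_i\big).
$$

The pendant link contributes $O(\eta^2)$ to $F_i$. Taylor's formula and (2) give, uniformly over the admissible $x$,

$$
\Phi_i(x)=b_i+\sum_jw_{ij}\,\Lambda\Big(k,\frac{\alpha_i}{\alpha_i+\alpha_j};x_i,x_j\Big)+O(\eta).
$$

The implied constants may depend on $R$ and $L^\circ$. The ratio $\alpha_i/(\alpha_i+\alpha_j)$ is within $1/R$ of $1$ at a high end, and within $1/R$ of $0$ at a low end. Taking $R$ large and then $\eta$ small, we obtain

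$$
|\Phi_i(x)-(\mathbf Mx)_i-b_i|\le\rho .\tag{8}
$$

We now check $(\mathcal H_\kappa)$. For small $\eta$, every admissible bid lies strictly between $A_i$ and $\kappa A_i$. At a skeleton island,

$$
q_i=\frac{\partial\pi_i}{\partial a_i}+(a_i-A_i)\sum_{j\sim i}\frac{4a_j^2}{L_{ij}(a_i+a_j)^3}.
$$

As $\eta\to0$, the first term is $O(\eta)$ by (8), while the second stays above a positive constant. So $q_i>0$. The pendant island attached to $i$ produces $\big(4a_i^2/(a_i+\eta)^2-1\big)/(2L^\circ)$, which is positive because $a_i>\eta$. By Lemma 2.1, formula (1) is the true dispatch. This proves $(\mathcal H_\kappa)$ and a).

*Step 4: Equilibria.* Let $C'$ be a Lipschitz constant for every $\Phi_i$ as a function of $x_i$. Suppose that producer $i$ can gain at most $\varepsilon$ at $x$. Moving a fraction $h\in(0,1]$ of the way towards an admissible $x_i'$ shows that

$$
h\,\Phi_i(x)(x_i-x_i')-2C'X^2h^2\le k\varepsilon/\eta^2 .
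$$

Choosing $h$ and then $\varepsilon$ small, we get

$$
\Phi_i(x)(x_i-x_i')\le\rho\qquad\text{for all admissible }x_i'.\tag{9}
$$

Assume that (9) holds at every inner vertex. On a given chain put $\xi=x_I-\hat x_I$, so that $(\mathbf Mx)_I=\mathbf M_{II}\xi$. Apply (9) with $x_i'=\hat x_i$. Together with (8), it gives

$$
\xi_i(\mathbf M_{II}\xi)_i\le(1+2X)\rho,\qquad i\in I .
$$

By Lemma 4.1 a), with $\Gamma$ rescaled for this copy of the chain, $|\xi|^2\le(1+2X)\rho\operatorname{tr}\Gamma$. Combining this with (7) and (8), we find

$$
|\Phi_i(x)-g_i(x)|\le\tau/2+\rho+O(\sqrt\rho)\le\tau,\qquad i\in\mathcal V.\tag{10}
$$

The implied constant comes from Step 1 alone. So $\rho$ can indeed be chosen first, small enough for the last inequality.

At an $\varepsilon$-equilibrium, (9) holds at all skeleton islands. With (10), it yields $g_i(x)(x_i-x_i')\le\rho+2\tau\le3\tau$. This is b).

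For c), freeze $x_i=\bar x_i$ on $\mathcal V$. By Lemma 2.2 the remaining producers have an equilibrium, and (10) holds there. Hence $\bar x_i\Phi_i(x)<0$ for $i\in\mathcal V$, so $\partial\pi_i/\partial x_i$ has the sign of $\bar x_i$. By concavity, the endpoint $\bar x_i$ is a best reply of producer $i$. ∎

**Remark 3.** Large price ratios cannot be avoided in such examples. Assume $(\mathcal H_3)$, and suppose that $a_i<11a_j$ for all linked islands and all admissible bids. Then $\chi_{ij}\ge\min\{2,\,6-6\theta_{ij}\}>1/2$, so $\chi_{ij}>|1-\chi_{ij}|$. Given two distinct solutions of (3), choose $i$ maximizing $|\ln(a_i'/a_i)|$. Integrating (2) along the segment between them in logarithmic coordinates contradicts (4) at $i$. So the outcome is unique. The examples mark the limit of what the hypotheses of [2] imply, and are far from ordinary operating conditions.

For the last statement we need a theorem of Rubinstein [14, Theorem 1]. There is a constant $\varepsilon_0>0$ such that finding an $\varepsilon_0$-approximate mixed Nash equilibrium is PPAD-hard for polymatrix games of degree three, with two actions per player and payoffs normalized to $[0,1]$.

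**Corollary 1.** *Let $\kappa^*<\kappa\le3$. Among the markets which satisfy $(\mathcal H_\kappa)$ and have only linear producers:*

*a) there is a connected market with exactly one cycle and at least two equilibrium price vectors;*

*b) for every $n\ge1$ there is a connected market with $O(n)$ islands and at least $2^n$ equilibrium price vectors;*

*c) for some constant $\varepsilon>0$, finding an $\varepsilon$-equilibrium is PPAD-hard, even with at most seven links per island and all data in a fixed finite set.*

*The constants depend on $\kappa$.*

*Proof.* Take players $1,\dots,n$ and $1',\dots,n'$, with

$$
g_{i'}(x)=-x_i,\qquad g_i(x)=-x_{i'}+\tfrac12x_{i-1},
$$

where the last term is absent for $i=1$. Each of the $2^n$ sign vectors with $\bar x_i=\bar x_{i'}$ for all $i$ satisfies the hypothesis of Proposition 4 c) with $\tau=1/4$. This proves b). For $n=1$ the skeleton consists of two chains with the same ends, so the network has exactly one cycle. This proves a).

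For c), take a polymatrix game as in Rubinstein's theorem. Let $x_i\in[-1,1]$ be the difference between the probabilities of the two actions of player $i$. Up to a term independent of $x_i$, his expected payoff is $-2x_ig_i(x)$, where $g_i$ is affine with at most four nonzero coefficients, all in $[-1,1]$.

Fix a rational $\tau\in(0,1)$ with $22\tau\le\varepsilon_0$. Round every coefficient towards zero to a multiple of $\tau$. This changes each $g_i$ by at most $4\tau$. Assign a best reply in the rounded game to each player left without neighbours, and apply Proposition 4 to the others.

By part b) of that proposition, any $\varepsilon$-equilibrium of the market gives a profile at which no player of the original game can gain more than $2(3\tau+8\tau)\le\varepsilon_0$. ∎

Together with Proposition 2, this shows that $(\mathcal H_\kappa)$ guarantees a unique outcome on all networks exactly when $\kappa\le\kappa^*$. By Proposition 1, the cycle in a) cannot be removed. We have not determined the complexity at $\kappa=\kappa^*$, or on trees for $\kappa\ge\kappa^*$.
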